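# Nonlinear versus Linear Negative Imaginary Feedback Equivalence for a Class of Infinite-Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a plant with infinite-dimensional internal dynamics can be made negative imaginary (NI) with a positive definite storage function. The plants are in a normal form of relative degree at most two, with internal dynamics $\dot z=A(z+\psi(y))$, where $A$ generates a $C_0$-semigroup and $\psi$ is of class $C^1$. On a separable reflexive Banach space, continuous static state feedback achieves this if and only if the plant is weakly minimum phase. For a linear plant on a separable Hilbert space, a linear time-invariant controller, possibly of infinite order, achieves it if and only if, in addition, every internal impulse response is the sum of a square integrable function and the Fourier transform of a finite measure. The two criteria differ. We construct a linear single-input plant with strongly stable zero dynamics that nonlinear feedback stabilizes uniformly over all nonlinear NI uncertainties with a given gain bound, while none of these linear controllers does.

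**Keywords:** negative imaginary systems, feedback equivalence, infinite-dimensional systems, absolute stability, robust control.

## 1. INTRODUCTION

Negative imaginary (NI) systems theory was developed by Lanzon and Petersen (2008) for the robust control of flexible structures with colocated force actuators and position sensors. In its nonlinear form, a system with input $u$ and output $y$ is NI if it has a storage function with $\dot V\le u^T\dot y$ (Ghallab et al., 2018). Unlike passivity, this property allows outputs of relative degree two.

Under regularity assumptions, a finite-dimensional system can be made passive by state feedback exactly when it has relative degree one and is weakly minimum phase (Byrnes et al., 1991). The NI counterpart for linear systems is due to Shi et al. (2021). Shi et al. (2022a) treat nonlinear systems using semidefinite storage functions. The starting point of the present paper is Shi et al. (2022b), where the internal dynamics are $\dot z=Az+p(y)$ with a nonsingular matrix $A$. There, feedback can provide the NI property with a positive definite storage function if and only if $A$ is Lyapunov stable.

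These results assume finitely many internal modes, whereas the structures that motivate the theory have infinitely many. The known designs feed back the gradient of a Lyapunov function of the zero dynamics, and a Lyapunov stable matrix always has a quadratic one. A bounded semigroup on a Hilbert space need not have a coercive quadratic Lyapunov function (Packel, 1969). Results on infinite-dimensional passive systems, such as Curtain and Weiss (2021), start from a given quadratic energy. This leaves two questions. Is the weak minimum phase condition still sufficient? If the plant is linear, can the controller still be linear?

For plants in the normal form (1) below, the answers are as follows.

- On a separable reflexive space, the weak minimum phase condition is necessary and sufficient for continuous static state feedback (Theorem 1).
- For linear plants on a separable Hilbert space, linear dynamic controllers of the form (7) need one more condition, which we identify exactly. Whenever one of them works, so does a resonant controller combined with a spring and a damper (Theorem 2).
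- Both designs give stability uniformly over NI uncertainties with a given gain bound. For relative degree two and strongly stable zero dynamics, the nonlinear design also gives convergence in norm, for finite-dimensional uncertainties satisfying a properness and a steady-state condition (Theorem 3).
- There is a linear plant for which this uniform stability is achieved by nonlinear feedback and by no controller of the form (7) (Theorem 4).

Nonlinear control is known to be able to outperform linear control against parametric uncertainty (Petersen, 1985). For finite-dimensional linear plants with uncertainty described by integral quadratic constraints of norm-bound type, it offers no advantage in absolute stabilizability (Savkin and Petersen, 1995). Theorem 4 gives a separation under a single energy constraint.

Several tools come from operator theory. Lemma 1 uses Kakutani's observation that the identity is an extreme contraction; related renormings for a class of analytic semigroups appear in Arhancet et al. (2015). Lemma 2 is a mixed-norm version of a theorem of Bourgain (1984) on the disc algebra. Its proof adapts the analytic truncation method presented in Gamelin and Kislyakov (2001). Bercovici and Prunaru (1998) applied Bourgain's results to the related problem of comparing polynomially bounded operators with contractions. The example uses a multiplier on a conditional basis, as in Baillon and Clément (1991).

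Section 2 gives the definitions. Sections 3 and 4 treat nonlinear and linear feedback equivalence. Section 5 addresses robust stabilization, Section 6 gives the example, and Section 7 concludes the paper.

*Notation:* $j=\sqrt{-1}$. $\mathcal K$ is the class of continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. A *test function* is an element of $C_c^\infty(0,\infty)$. We write $\hat\eta(\omega)=\int_0^\infty e^{-j\omega t}\eta(t)\,dt$. The Hardy spaces $H^2$ and $H^\infty$ of the right half-plane are identified with their boundary functions of $\omega$. State spaces are real and are complexified when needed.

## 2. PRELIMINARIES

Let $A$ generate a $C_0$-semigroup $T(t)$ on a Banach space $Z$. Let $\psi:\mathbb R^p\to Z$ be of class $C^1$ with $\psi(0)=0$. Consider the system

$$
\dot z=A(z+\psi(y)),\qquad \dot\xi_1=u_1,\qquad \dot\xi_2=\xi_3,\qquad \dot\xi_3=u_2,\qquad y=\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix}. \tag{1}
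$$

Here $\xi_1\in\mathbb R^{p_1}$ and $\xi_2,\xi_3\in\mathbb R^{p-p_1}$, and the state is $x=(z,\xi)$. Inputs are continuous. With $\alpha=z+\psi(y)$, the first equation is understood as

$$
\alpha(t)=T(t)\alpha(0)+\int_0^tT(t-s)\psi'(y(s))\dot y(s)\,ds. \tag{2}
$$

If $A$ has a bounded inverse, the choice $\psi=A^{-1}p$ gives the mild solutions of $\dot z=Az+p(y)$. Since $\psi(y)$ need not lie in the domain of $A$, (1) also covers boundary coupling, such as a diffusion equation with boundary value $y$.

**Definition 1.** The system (1) is *weakly minimum phase* if $M:=\sup_{t\ge0}\|T(t)\|<\infty$. It is *minimum phase* if, moreover, $T(t)z\to0$ for every $z\in Z$.

**Definition 2.** Consider a closed-loop system with state $X$, input $v$ and output $y$. It is *NI with a positive definite storage function* if there are a continuous function $V$, functions $a_1,a_2\in\mathcal K$ and a scalar $\epsilon\ge0$ such that $a_1(\|X\|)\le V(X)\le a_2(\|X\|)$ and

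$$
V(X(t))-V(X(0))\le\int_0^t\big(v^T\dot y-\epsilon\|\dot y\|^2\big)\,ds \tag{3}
$$

for every continuous input and every solution. If $\epsilon>0$, it is *output strictly negative imaginary* (OSNI).

## 3. STATE FEEDBACK EQUIVALENCE TO A NONLINEAR NI SYSTEM

The usual Lyapunov function $\sup_t\|T(t)z\|^2$ need not be differentiable, so it does not define a continuous feedback law. We first construct one that does.

**Lemma 1.** *Let $Z$ be separable and reflexive, and let $\|T(t)\|\le M$. There is a norm $|\cdot|$ on $Z$ with*

$$
M^{-1}\|z\|\le|z|\le\sqrt2\,\|z\|,\qquad |T(t)z|\le|z|,
$$

*such that $V_1(z)=\frac12|z|^2$ is Gateaux differentiable and $(z,\zeta)\mapsto V_1'(z)\zeta$ is continuous.*

*Proof.* Let $(z_n)_{n\ge1}$ be dense in the unit ball of $Z$. For $f\in Z^*$, define

$$
r_0(f)=\sup_{t\ge0}\|T(t)^*f\|,\qquad r_n(f)=\sup_{t\ge0}|f(T(t)z_n)|,\qquad |f|_*^2=\sum_{n\ge0}2^{-n-1}r_n(f)^2 .
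$$

Then $\|f\|/\sqrt2\le|f|_*\le M\|f\|$ and $|T(t)^*f|_*\le|f|_*$.

We show that $|\cdot|_*$ is strictly convex. Suppose that $|f|_*=|g|_*=|h|_*$, where $h=(f+g)/2$. Each $r_n$ is a seminorm and the square is strictly convex. Hence $r_n(f)=r_n(g)=r_n(h)$ for all $n$.

Let $\mathcal S$ be the closed absolutely convex hull of $\{T(t)^*\}$ in the weak operator topology. By reflexivity, it is compact. Since multiplication is separately continuous, it is a commutative semigroup. Its elements are contractions for the norm $r_0$.

The set $\mathcal Sh$ is weakly compact and convex, with support function $z\mapsto\sup_t|h(T(t)z)|$. This function dominates $|f(z)|$ and $|g(z)|$ at every $z_n$, and hence everywhere. By the Hahn–Banach theorem, $f=Uh$ and $g=Wh$ for some $U,W\in\mathcal S$.

Let $Y$ be the closed span of $\mathcal Sh$, with the norm $r_0$. It is invariant under $U$ and $W$, and commutativity gives $U+W=2I$ on $Y$. If $\phi$ is an extreme point of the unit ball of $Y^*$, then $\phi=(\phi\circ U+\phi\circ W)/2$ forces $\phi\circ U=\phi$. By the Krein–Milman theorem, $U=I$ on $Y$. Therefore $f=h=g$.

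Set $|z|=\sup\{f(z):|f|_*\le1\}$. This norm satisfies the stated inequalities, and its dual norm is $|\cdot|_*$ by reflexivity. The subdifferential of $V_1$ at $z$ is $\{f:f(z)=|z|^2=|f|_*^2\}$. Strict convexity makes it a single point, so $V_1$ is Gateaux differentiable. If $\zeta_n\to z$, every weak cluster point of the bounded sequence $V_1'(\zeta_n)$ lies in this subdifferential. Thus $V_1'(\zeta_n)\to V_1'(z)$ weakly, which gives the continuity statement. ∎

**Theorem 1.** *Let $Z$ be separable and reflexive. There is a continuous state feedback $u=k(x)+v$ that makes (1) NI (OSNI) with a positive definite storage function if and only if (1) is weakly minimum phase. The feedback can be chosen so that solutions exist for every initial state and continuous input, and all maximal solutions are global.*

*Proof.* **Sufficiency.** We use Lemma 1 in the design of Shi et al. (2022b). For any $\kappa>0$, let

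$$
V(x)=V_1(\alpha)+\tfrac\kappa2\|y\|^2+\tfrac12\|\xi_3\|^2,\qquad F=\kappa y+\big(V_1'(\alpha)\psi'(y)\big)^T. \tag{4}
$$

Partition $F$ into $F_1,F_2$ in the same way as $y$, and apply

$$
u_1=v_1-F_1,\qquad u_2=v_2-F_2-\xi_3. \tag{5}
$$

By Lemma 1, this feedback is continuous and bounded on bounded sets. Since $\psi$ is continuous and $\psi(0)=0$, $V$ has the bounds required in Definition 2.

Put $g=\psi'(y)\dot y$. As $\tau\downarrow0$, (2) gives $\alpha(t+\tau)=T(\tau)\big(\alpha(t)+\tau g(t)\big)+o(\tau)$. The function $V_1$ is locally Lipschitz and does not increase under $T(\tau)$. Hence the upper right Dini derivative of $V_1(\alpha(t))$ is at most $V_1'(\alpha)g$. It follows that

$$
D^+V\le F^T\dot y+\xi_3^T\dot\xi_3=(v_1-\dot\xi_1)^T\dot\xi_1+(v_2-\xi_3)^T\xi_3=v^T\dot y-\|\dot y\|^2. \tag{6}
$$

The right-hand side is continuous, so (3) holds with $\epsilon=1$.

In the coordinates $(\alpha,\xi)$, the closed loop is a semilinear equation with generator $\operatorname{diag}(A,0)$. Its nonlinearity is continuous and maps bounded sets into relatively compact sets, because $y$ and $\dot y$ are finite-dimensional. The variation of constants map is therefore compact by the Arzelà–Ascoli theorem. Schauder's theorem gives solutions on a time interval that is uniform over bounded sets of data. Since (6) implies $D^+V\le\|v\|^2/4$, maximal solutions are global.

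**Necessity.** For any $z_0$, the function $x(t)=(T(t)z_0,0)$ is a solution for the continuous input $v=-k(x)$. Along it $\dot y=0$, so (3) gives $a_1(\|T(t)z_0\|)\le a_2(\|z_0\|)$. Choose $\delta>0$ with $a_2(\delta)<a_1(1)$. Then $\|T(t)\|\le1/\delta$ for all $t$. ∎

**Remark 1.** In finite dimensions, $V$ is of class $C^1$, as in Shi et al. (2022b). In general the feedback need not be Lipschitz, and we do not claim uniqueness of solutions. The estimates in this paper hold for every solution.

## 4. FEEDBACK EQUIVALENCE USING LINEAR CONTROLLERS

Now let $Z$ be a separable Hilbert space and let $\psi(y)=By$ be linear. By a *linear controller* we mean a system

$$
\dot x_c=A_c(x_c+B_cy)+G_cx,\qquad u=C_cx_c+D_cx+v. \tag{7}
$$

Here $A_c$ generates a $C_0$-semigroup on a Hilbert space, and $B_c,G_c,C_c,D_c$ are bounded. The state equation is understood through $\alpha_c=x_c+B_cy$, as in (2). This class contains all bounded static linear state feedback laws and all finite-order proper linear time-invariant controllers with bounded measurements.

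In the coordinates $(\alpha,\xi,\alpha_c)$, the closed-loop generator is a bounded perturbation of $\operatorname{diag}(A,0,A_c)$, and the input operator is bounded. The closed-loop state is $X=(x,x_c)$.

For a finite positive measure $\mu$ on $\mathbb R$, the *resonant controller* has state $x_c\in L^2(\mu;\mathbb C^p)$, regarded as a real space. It consists of (5) with

$$
\dot x_c(\omega)=-j\omega\big(x_c(\omega)+y\big),\qquad F=\kappa y+\operatorname{Re}\int\big(x_c(\omega)+y\big)\,d\mu(\omega). \tag{8}
$$

The transfer function from $y$ to $F$ is $\kappa+\int s^2(s^2+\omega^2)^{-1}d\mu(\omega)$. This is an undamped version of the resonant controllers of Halim and Moheimani (2001). It does not measure $z$.

The following lemma will provide the measure $\mu$.

**Lemma 2.** *Let $T$ be bounded and $b\in Z$. Suppose that, for all real test functions $\eta$,*

$$
\Big\|\int_0^\infty T(t)b\,\eta(t)\,dt\Big\|\le K\big(\|\hat\eta\|_\infty+\|\hat\eta\|_2\big). \tag{9}
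$$

*Then there is a positive measure $\mu$ of mass at most one such that, for all test functions,*

$$
\Big\|\int_0^\infty T(t)b\,\eta(t)\,dt\Big\|^2\le(192K)^2\Big(\int|\hat\eta|^2d\mu+\|\hat\eta\|_2^2\Big). \tag{10}
$$

*Proof.* For $\varepsilon>0$ and $f=\hat\eta\in H^2$, let $L_\varepsilon f=\int_0^\infty e^{-\varepsilon t}T(t)b\,\eta(t)\,dt$. This operator is bounded on $H^2$. We claim that

$$
\|L_\varepsilon f\|\le2K(\|f\|_\infty+\|f\|_2),\qquad f\in H^2\cap H^\infty. \tag{11}
$$

Multiplying $\eta$ by $e^{-\varepsilon t}$ convolves $f$ with the Poisson kernel $P_\varepsilon$. So for test functions, (11) follows by applying (9) to real and imaginary parts. For general $\eta$, multiply by $(1-t/n)_+$ and convolve with a smooth probability density compactly supported in $(0,1/n)$. This gives test functions that converge to $\eta$ in $L^2$ without increasing $\|\hat\eta\|_\infty$, and (11) follows.

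*Step 1: a first measure.* Consider finite families $(f_l)$ of transforms of complex test functions, and write $\sigma^2=\sum_l|f_l|^2$. Let $N(\varepsilon)$ be the least constant such that

$$
\sum_l\|L_\varepsilon f_l\|^2\le N(\varepsilon)^2\big(\|\sigma\|_\infty^2+\|\sigma\|_2^2\big)
$$

for all such families. It is finite because $L_\varepsilon$ is bounded on $H^2$. As a supremum of continuous functions, it is lower semicontinuous in $\varepsilon$.

We use Pietsch's separation argument. The functions

$$
\omega\mapsto\sum_l\|L_\varepsilon f_l\|^2-N(\varepsilon)^2\big(\sigma(\omega)^2+\|\sigma\|_2^2\big)
$$

form a convex cone in $C(\mathbb R\cup\{\infty\})$ with no strictly positive member. By the Hahn–Banach theorem, some probability measure gives each of them a nonpositive integral. Its restriction $\mu_\varepsilon$ to $\mathbb R$ satisfies

$$
\|L_\varepsilon f\|^2\le N(\varepsilon)^2\Big(\int|f|^2d\mu_\varepsilon+\|f\|_2^2\Big) \tag{12}
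$$

for transforms of test functions. It remains to bound $N(\varepsilon)$ independently of $\varepsilon$.

*Step 2: a regular weight.* Fix $\varepsilon'>\varepsilon$ and let $g_0=(P_{\varepsilon'-\varepsilon}*\mu_\varepsilon)^{1/2}$. This function is bounded, and $\|g_0\|_2\le1$. By (12), Jensen's inequality and density,

$$
\|L_{\varepsilon'}f\|^2\le N(\varepsilon)^2\int|f|^2(1+g_0^2)\,d\omega,\qquad f\in H^2.
$$

For real $\phi\in L^2$, let $\phi^+=\phi+j\tilde\phi$ be the $H^2$ function with real part $\phi$, so that $\|\tilde\phi\|_2=\|\phi\|_2$. Define

$$
g_{n+1}=|\tilde g_n|,\qquad a_0=\sum_{n\ge0}2^{-n}g_n,\qquad a=1+a_0 .
$$

Then $\|a_0\|_2\le2$, $|\tilde a_0|\le2a_0$ and $1+g_0^2\le a^2$. In particular,

$$
\|L_{\varepsilon'}f\|\le N(\varepsilon)\|af\|_2,\qquad f\in H^2. \tag{13}
$$

*Step 3: analytic truncation.* Let $f$ be the transform of a test function and let $\lambda>0$. Set

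$$
\beta=a\,(|f|/\lambda-1)_+\in L^2,\qquad \Theta=\frac{1+a_0^+}{1+a_0^++\beta^+}.
$$

The denominator has real part at least one in the half-plane. Thus $1-\Theta\in H^2$, and both $f\Theta$ and $f(1-\Theta)$ lie in $H^2$. On the boundary, the numerator has modulus at most $3a$, and the denominator has modulus at least $a\max(1,|f|/\lambda)$. Therefore

$$
|f\Theta|\le3\min(|f|,\lambda),\qquad a|f(1-\Theta)|\le\lambda|\beta^+|.
$$

Also $\lambda\|\beta^+\|_2=\sqrt2\,\|a(|f|-\lambda)_+\|_2\le\sqrt2\,\lambda^{-1}\|a|f|^2\|_2$. Applying (11) to $f\Theta$ and (13) to $f(1-\Theta)$ gives

$$
\|L_{\varepsilon'}f\|\le6K(\lambda+\|f\|_2)+\sqrt2\,\lambda^{-1}N(\varepsilon)\,\|a|f|^2\|_2. \tag{14}
$$

*Step 4: averaging.* Take a family with $\|\sigma\|_\infty^2+\|\sigma\|_2^2\le1$, and put $f=\sum_l\pm f_l$ with independent uniform signs. Then

$$
\mathbb E\|L_{\varepsilon'}f\|^2=\sum_l\|L_{\varepsilon'}f_l\|^2,\qquad \mathbb E\|f\|_2^2\le1,\qquad \mathbb E|f|^4\le3\sigma^4,\qquad \|a\sigma^2\|_2\le3.
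$$

Taking root mean squares in (14) with $\lambda=15$, we obtain

$$
N(\varepsilon')\le96K+\tfrac{3\sqrt6}{15}N(\varepsilon)\le96K+\tfrac12N(\varepsilon).
$$

Let $\varepsilon'\downarrow\varepsilon$. Lower semicontinuity gives $N(\varepsilon)\le192K$. Finally, let $\varepsilon\to0$ in (12) along a sequence for which $\mu_\varepsilon$ converges weak* in $C_0(\mathbb R)^*$. This proves (10). ∎

**Theorem 2.** *Let $Z$ be a separable Hilbert space and $\psi(y)=By$. The following are equivalent.*

1. *Some linear controller (7) makes (1) NI with a positive definite storage function.*
2. *The system is weakly minimum phase, and each column $b$ of $B$ satisfies (9) for some $K$.*
3. *The system is weakly minimum phase, and for each column $b$ of $B$ and each $c\in Z$ there are a finite complex measure $\nu$ and a function $h\in L^2(0,\infty)$ with*
$$
\langle T(t)b,c\rangle=\int e^{-j\omega t}d\nu(\omega)+h(t)\quad\text{for almost all }t>0.
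$$
4. *There is a finite positive measure $\mu$ such that, for every $\kappa>0$, the resonant controller (5), (8) makes (1) OSNI with a storage function bounded above and below by positive multiples of $\|X\|^2$.*

*Proof.* **Equivalence of 2 and 3.** Under (9), the functional $\eta\mapsto\int\langle T(t)b,c\rangle\eta(t)\,dt$ is bounded on the subspace $\{(\hat\eta,\eta)\}$ of $C_0(\mathbb R)\oplus L^2(0,\infty)$. The Hahn–Banach and Riesz representation theorems give $\nu$ and $h$. Conversely, statement 3 makes each of these functionals bounded, and the uniform boundedness principle gives (9).

**Sufficiency (2 implies 4, which implies 1).** Let $\mu$ be the sum of the measures given by Lemma 2 for the columns of $B$. With $\eta=\dot y$, the plant and the controller satisfy

$$
\dot\alpha=A\alpha+B\eta,\qquad \dot\alpha_c(\omega)=-j\omega\alpha_c(\omega)+\eta. \tag{15}
$$

Apply (10) to the components of $s\mapsto\eta(t-s)$, and use density in $L^2(0,t)$. There is $C>0$ such that all solutions of (15) starting from zero satisfy

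$$
\|\alpha(t)\|^2\le C\Big(\|\alpha_c(t)\|^2+\int_0^t\|\eta\|^2ds\Big).
$$

The free motion of $\alpha_c$ is unitary. By superposition, all solutions therefore satisfy

$$
\|\alpha(t)\|^2\le2M^2\|\alpha(0)\|^2+4C\big(\|\alpha_c(t)\|^2+\|\alpha_c(0)\|^2\big)+2C\int_0^t\|\eta\|^2ds.
$$

Let $\delta=1/(16C)$ and define

$$
U(\alpha,\alpha_c)=\sup\Big\{\delta\|\alpha(t)\|^2-\tfrac14\|\alpha_c(t)\|^2-\tfrac12\int_0^t\|\eta\|^2ds\Big\}.
$$

The supremum is over $t\ge0$ and $\eta\in L^2(0,t)$, with (15) starting from $(\alpha,\alpha_c)$. The choice $t=0$ and the preceding estimate give

$$
\delta\|\alpha\|^2-\tfrac14\|\alpha_c\|^2\le U\le2\delta M^2\|\alpha\|^2+\tfrac14\|\alpha_c\|^2.
$$

For fixed $t$ and $\eta$, the difference $\|\alpha_c(t)\|^2-\|\alpha_c(0)\|^2$ is affine in $\alpha_c(0)$. Hence $U+\frac14\|\alpha_c\|^2$ is convex and locally bounded, so $U$ is continuous. By concatenation of inputs, $U$ increases along (15) by at most $\frac12\int\|\eta\|^2ds$.

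Now set

$$
V=U+\tfrac12\|\alpha_c\|^2+\tfrac\kappa2\|y\|^2+\tfrac12\|\xi_3\|^2 .
$$

This function has the required quadratic bounds. Its last three terms have total derivative $F^T\dot y+\xi_3^T\dot\xi_3=v^T\dot y-\|\dot y\|^2$. Thus (3) holds with $\epsilon=1/2$.

**Necessity (1 implies 2).** Holding $\xi$ at zero shows that $T$ is bounded, as in Theorem 1.

Let $b=Be_i$. Choose $v$ so that $\dot y=e_i\eta$, where $\eta$ is a real test function. Then $\chi=(\alpha,y,\alpha_c)$ satisfies

$$
\dot\chi=\mathcal A\chi+\beta\eta,
$$

where $\mathcal A$ generates a $C_0$-semigroup $S(t)$ and $\beta$ is a fixed vector. Since $\int\eta\dot\eta\,dt=0$, there are a scalar $d$ and a bounded linear functional $c$ such that

$$
\int_0^\infty v^T\dot y\,dt=\int_0^\infty\big(d\eta^2+\eta\,c(\chi)\big)dt=Q(\eta)+\ell_{\chi(0)}(\eta).
$$

Here, with $k(t)=c(S(t)\beta)$ and causal convolution,

$$
Q(\eta)=d\|\eta\|_2^2+\int\eta\,(k*\eta)\,dt,\qquad \ell_\chi(\eta)=\int\eta(t)\,c(S(t)\chi)\,dt.
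$$

Start from zero and take $t$ beyond the support of $\eta$. Then (3) gives $Q(\eta)\ge a_1(\|X(t)\|)$. Scaling $\eta$ shows that, for some $c_0>0$,

$$
Q(\eta)\ge c_0\Big\|\int_0^tT(t-s)b\,\eta(s)\,ds\Big\|^2. \tag{16}
$$

It remains to bound $Q$ from above.

Define the available storage $q(\chi)=\sup_\eta\{-Q(\eta)-\ell_\chi(\eta)\}$, where $\eta$ ranges over real test functions. By (3), $0\le q\le V|_{\xi_3=0}$. Moreover, $4q(\chi)$ is the squared dual norm of $\ell_\chi$ with respect to the Hilbertian seminorm $Q^{1/2}$. Hence $q$ is a bounded quadratic form, although $V$ need not be quadratic. Write $q(\cdot,\cdot)$ for its bilinear form.

Concatenation of inputs gives

$$
q(\chi(t))\le q(\chi(0))+\int_0^t\big(d\eta^2+\eta\,c(\chi)\big)ds.
$$

By density, this holds for all $\eta\in L^2(0,t)$. Differentiate at zero with constant $\eta$ and an initial state $\chi$ in the domain of $\mathcal A$. We obtain

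$$
d\eta^2+\big(c(\chi)-2q(\chi,\beta)\big)\eta-2q(\chi,\mathcal A\chi)\ge0\qquad\text{for all }\eta\in\mathbb R.
$$

Therefore $d\ge0$, $q(\chi,\mathcal A\chi)\le0$, and

$$
\big(c(\chi)-2q(\chi,\beta)\big)^2\le-8d\,q(\chi,\mathcal A\chi). \tag{17}
$$

Split $k=k_0+k_1$, where $k_0(t)=2q(S(t)\beta,\beta)$. Integrate (17) along free motions, and approximate $\beta$ by elements of the domain of $\mathcal A$. This gives $\|k_1\|_2^2\le4d\,q(\beta)$.

For a test input and zero initial state, the solution is classical and $\frac d{dt}q(\chi)\le\eta\,(k_0*\eta)$. Hence $\int\eta\,(k_0*\eta)\,dt\ge0$. By Bochner's theorem, $k_0(|t|)$ is the Fourier transform of a positive measure of mass $k_0(0)$. Consequently,

$$
Q(\eta)\le d\|\eta\|_2^2+\tfrac12k_0(0)\|\hat\eta\|_\infty^2+\|k_1\|_2\|\eta\|_2\|\hat\eta\|_\infty .
$$

Time reversal preserves both norms of $\eta$. Together with (16), this proves (9). ∎

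**Remark 2.** Condition (9) holds if $T$ is similar to a contraction semigroup, by von Neumann's inequality. It is therefore automatic for finite-dimensional weakly minimum phase plants. It also holds for every exponentially stable semigroup, by the Cauchy–Schwarz inequality. Some of these are not similar to contraction semigroups (Chernoff, 1976). Section 6 shows that (9) can fail for a minimum phase plant.

## 5. STABILIZATION OF SYSTEMS WITH NONLINEAR NI UNCERTAINTY

Let the closed-loop input be $v=w$, where $w$ is the output of an uncertainty

$$
\dot x_\sigma=f_\sigma(x_\sigma,y),\qquad w=h_\sigma(x_\sigma),\qquad x_\sigma\in\mathbb R^{n_\sigma}. \tag{18}
$$

Here $f_\sigma$ is continuous and $h_\sigma$ is of class $C^1$. We say that (18) is *NI with gain bound* $\gamma>0$ if it has a $C^1$ storage function satisfying

$$
\dot V_\sigma\le y^T\dot w,\qquad \|h_\sigma\|^2\le2\gamma V_\sigma .
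$$

For a strictly proper linear NI system with its usual quadratic storage function, the second inequality says that the DC gain is at most $\gamma I$. With $E_0=V_\sigma(x_\sigma(0))$, every such uncertainty satisfies

$$
\frac{\|w(t)\|^2}{2\gamma}\le E(t):=E_0+\int_0^ty^T\dot w\,ds. \tag{19}
$$

**Definition 3.** A closed loop is *absolutely stable at level* $\gamma$ if there is $a\in\mathcal K$ such that $\|X(t)\|\le a(\|X(0)\|+\sqrt{E_0})$ for every solution with a $C^1$ input $w$ that satisfies (19) on $[0,t]$.

**Remark 3.** For smooth scalar signals, (19) is not conservative. Given such a signal on $[0,t_1]$, choose a smooth $w_0$ with $w_0(0)=0$ and $w_0(1+t)=w(t)$. For $\delta>0$, choose a smooth $\theta$ with $\theta(r)=1/r$ for $r\ge\delta$. The system

$$
\dot\tau=r\theta(r),\qquad \dot r=\theta(r)w_0'(\tau)\big(y-w_0(\tau)/\gamma\big),
$$

with output $w_0(\tau)$, is NI with gain bound $\gamma$ and storage function $w_0(\tau)^2/(2\gamma)+r^2/2$. It reproduces $w$ along the solution $\tau=1+t$, $r=(\delta^2+2E-w^2/\gamma)^{1/2}$. Its initial storage is $E_0+\delta^2/2$.

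**Theorem 3.** *Let $Z$ be separable and reflexive, let $\gamma>0$, and take $\kappa=4\gamma$.*

*(a) If (1) is weakly minimum phase, the feedback (4), (5) makes it absolutely stable at level $\gamma$. Under the conditions of Theorem 2, so does the resonant controller constructed there.*

*(b) Suppose that (1) is minimum phase and $p_1=0$. Then there is a continuous static state feedback that makes it OSNI with a positive definite storage function and absolutely stable at level $\gamma$. This feedback also gives $\|x(t)\|\to0$ and $w(t)\to0$ for every uncertainty (18) with the following properties:*

- *it is NI with gain bound $\gamma$, and $V_\sigma$ is radially unbounded;*
- *every bounded solution on $\mathbb R$ with constant input $\bar y$ and constant output $\bar w$ satisfies $\|\bar w\|\le\gamma\|\bar y\|$.*

*Proof.* (a) In both designs, $V\ge2\gamma\|y\|^2$. Thus (19) gives $|w^Ty|\le\sqrt{VE}\le\frac12(V+E)$. Let $W=V+E-w^Ty$, and let $\Delta=\epsilon\|\dot y\|^2$ be the dissipation rate. By (3), $W(t)+\int_0^t\Delta\,ds\le W(0)$. Therefore

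$$
V(X(t))+E(t)+2\int_0^t\Delta\,ds\le3\big(V(X(0))+E_0\big). \tag{20}
$$

Both storage functions have radially unbounded lower bounds, so absolute stability follows.

(b) We add damping matched to the decay rate of the zero dynamics. Related Orlicz-type estimates appear in Nabiullin and Schwenninger (2018).

For integers $R\ge1$, let $g_R(t)=\max_{\|y\|\le R}\|T(t)\psi'(y)\|$. These functions are continuous, and they tend to zero by compactness. Define

$$
g(t)=\Big(e^{-t}+\sum_{R\ge1}2^{-R}\min\big\{1,\sup_{s\ge t}g_R(s)\big\}\Big)^{1/2}.
$$

Then $g$ is continuous and decreases to zero, and $g_R/g\to0$ for each $R$. Put $\rho(r)=g(\max\{0,-\ln r\})$ for $r>0$, and $\rho(0)=0$. Considering $r\le e^{-t}$ and $r>e^{-t}$ separately gives

$$
g(t)r\le g(0)e^{-t}+r\rho(r). \tag{21}
$$

Add the continuous term $-\rho(\|\xi_3\|)\xi_3/\|\xi_3\|$, taken as zero at $\xi_3=0$, to $u_2$ in (5). The arguments for Theorem 1 and part (a) still apply, now with $\Delta=\|\dot y\|^2+\|\dot y\|\rho(\|\dot y\|)$.

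By (20), the signals $x$, $x_\sigma$ and $w$ are bounded, and $\Delta$ is integrable. Here we use $V_\sigma(x_\sigma(t))\le E(t)$. By (21), there is $C$ such that $\int_0^tg(t-s)\|\dot y(s)\|\,ds\le C$ for all $t$. Choose $R\ge\sup_t\|y(t)\|$. For $t\ge t_0$, (2) gives

$$
\|\alpha(t)\|\le\|T(t)\alpha(0)\|+C\sup_{s\ge t_0}\frac{g_R(s)}{g(s)}+\|g_R\|_\infty\int_{t-t_0}^t\|\dot y\|\,ds.
$$

Let $t\to\infty$ and then $t_0\to\infty$. Since $\dot y\in L^2$, we obtain $\alpha\to0$.

The signal $\xi_3=\dot y$ is square integrable and has a bounded derivative, so it tends to zero. Hence $\dot\xi_3=w-\kappa y+o(1)$.

Take any sequence $t_n\to\infty$. Along a subsequence, $(y,x_\sigma)(t_n+\cdot)$ converges locally uniformly to a constant $\bar y$ and a bounded solution of (18) on $\mathbb R$. Integrating the equation for $\xi_3$ shows that the output of this solution equals $\kappa\bar y$. Since $\kappa>\gamma$, the steady-state assumption forces $\bar y=0$. Thus $y\to0$, $w\to0$ and $z=\alpha-\psi(y)\to0$. ∎

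## 6. EXAMPLE

We now construct a linear plant that requires a nonlinear controller.

A separable infinite-dimensional real Hilbert space $Z_0$ has a Schauder basis whose projections onto finite sets of coordinates are not uniformly bounded; see Lindenstrauss and Tzafriri (1977, Section 2.b). By the uniform boundedness principle, these projections are unbounded on some vector $b$. We can therefore select successive finite sets of coordinates, separated by gaps, on which the norms of the projections of $b$ tend to infinity. We may assume that the first set contains the first coordinate.

Cut the coordinates into maximal intervals lying alternately inside and outside the union of these sets. Let $P_l$ be the projection onto the $l$th interval, and let $\Pi_k=I-\sum_{l<k}P_l$. Then

$$
\sup_k\|\Pi_k\|<\infty,\qquad \sup_N\Big\|\sum_{k=1}^{2N}(-1)^{k+1}\Pi_kb\Big\|=\sup_N\Big\|\sum_{l=1}^NP_{2l-1}b\Big\|=\infty. \tag{22}
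$$

Let $\lambda_l=2^{-(2l)^2}$ and $\Lambda=\sum_l\lambda_lP_l$. On $Z=Z_0\oplus Z_0$, consider

$$
\dot z=A(z+By),\qquad \ddot y=u,\qquad A=\begin{bmatrix}-\Lambda&-I\\ I&-\Lambda\end{bmatrix},\qquad B=\begin{bmatrix}b\\0\end{bmatrix}. \tag{23}
$$

Writing $\alpha=(\alpha_1,\alpha_2)$ and $\zeta=\alpha_1+j\alpha_2$, the internal dynamics become

$$
\dot\zeta=(j-\Lambda)\zeta+b\dot y. \tag{24}
$$

They consist of lightly damped modes of unit frequency. The operator $\Lambda$ is compact with spectrum $\{0,\lambda_1,\lambda_2,\dots\}$, so $A$ is bounded and has a bounded inverse.

**Theorem 4.** *The plant (23) is minimum phase. For every $\gamma>0$, a continuous static state feedback gives it all the properties in Theorem 3(b). No linear controller (7) makes it absolutely stable at any level $\gamma>0$, and none makes it NI with a positive definite storage function.*

*Proof.* The numbers $e^{-\lambda_lt}$ are nondecreasing in $l$ and at most one. Summation by parts gives $\|e^{-\Lambda t}\|\le\sup_k\|\Pi_k\|$. Also, $e^{-\Lambda t}z\to0$ on the dense set of finitely supported vectors, and hence for all $z$. Thus the plant is minimum phase, and Theorem 3(b) applies.

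Suppose that a linear controller gives absolute stability at level $\gamma$. By scaling, there is $c$ such that (19) implies

$$
\|X(t)\|\le c\big(\|X(0)\|+\sqrt{E_0}\big). \tag{25}
$$

In particular, the closed-loop semigroup is bounded.

*Step 1: no net energy can be extracted from rest.* Suppose that a test input $w_0$ supported in $(0,t_0)$ has a zero-state response $y_0$ with $\delta:=\int y_0\dot w_0\,dt>0$. Start from rest with $E_0=1$. On the interval $[nt_0,(n+1)t_0]$, apply

$$
w=\pm\varepsilon\sqrt{E_n}\,w_0(\cdot-nt_0),\qquad E_n=E(nt_0).
$$

Assume inductively that $E_n\ge1$ and that (19) holds up to time $nt_0$. By (25), the free response $y_f$ from $X(nt_0)$ is bounded independently of $n$. Hence, on the next interval,

$$
|E(t)-E_n|+\frac{w(t)^2}{2\gamma}\le C\big(\varepsilon\sqrt{E_n}+\varepsilon^2E_n\big)\le E_n,
$$

where $C$ and a sufficiently small $\varepsilon>0$ are independent of $n$. So (19) continues to hold.

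Choose the sign so that $\int y_f\dot w\,dt\ge0$ over this interval. Then $E_{n+1}\ge(1+\varepsilon^2\delta)E_n$. The output $y_f\pm\varepsilon\sqrt{E_n}\,y_0(\cdot-nt_0)$ is therefore unbounded, which contradicts (25).

Thus $\int w\dot y\,dt\ge0$ for all test inputs from rest. The impulse response $h$ from $w$ to $\dot y$ is continuous, with $h(0)=1$. By Bochner's theorem, $h(|t|)$ is the Fourier transform of a probability measure. So the Laplace transform of $h$ has positive real part for $\operatorname{Re}s>0$. Its reciprocal $R(s)$ is positive real and has the Herglotz representation

$$
R(s)=ms+\int\Big(\frac1{s-j\omega}-\frac{j\omega}{1+\omega^2}\Big)d\nu(\omega), \tag{26}
$$

where $m\ge0$ and $\nu$ is a positive measure with $\int(1+\omega^2)^{-1}d\nu<\infty$.

*Step 2: motions that need bounded energy.* Let $\varepsilon_k=2^{-(2k-1)^2}$. Fix $N$, and let $s$ range over the numbers $\varepsilon_k\pm j$, $1\le k\le2N$, with coefficients $c_s=(-1)^{k+1}\varepsilon_k$. These numbers lie in the resolvent set of the closed loop. Hence there is a real solution on $(-\infty,0]$, a finite sum of exponentials tending to zero at $-\infty$, with

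$$
w(t)=\sum_sc_sR(s)e^{st},\qquad \dot y(t)=\sum_sc_se^{st}.
$$

Define

$$
\Phi_t(\omega)=\sum_s\frac{c_se^{st}}{s-j\omega}.
$$

For $t\le0$ and real $r$, the function $\varepsilon\mapsto e^{\varepsilon t}\varepsilon/(\varepsilon+jr)$ has total variation at most $1+\pi/2$ on $(0,\infty)$. The signs of $c_s$ alternate, so $|\Phi_t(\omega)|\le2+\pi$. For $|\omega|\ge2$, we can instead estimate term by term, using $\sum_k\varepsilon_k<\infty$. Together these bounds give

$$
|\Phi_t(\omega)|^2+\Big|\Phi_t(\omega)-\frac{j\omega\,\dot y(t)}{1+\omega^2}\Big|\le\frac C{1+\omega^2}, \tag{27}
$$

with $C$ independent of $N$ and $t\le0$. The signals $y=\Phi_t(0)$, $\dot y$ and $\ddot y$ are also uniformly bounded. By (26) and (27), so is $w$.

The representation (26) implies

$$
\frac{R(s)+\overline{R(s')}}{s+\overline{s'}}=m+\int\frac{d\nu(\omega)}{(s-j\omega)\overline{(s'-j\omega)}}.
$$

Therefore

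$$
\int_{-\infty}^tw\dot y\,d\tau=\tfrac m2\dot y(t)^2+\tfrac12\int|\Phi_t|^2d\nu,
$$

which is uniformly bounded by (27).

Start the solution at a time $-t_N$ with $\|X(-t_N)\|\le1$. Integration by parts shows that (19) holds on $[-t_N,0]$ with an initial energy independent of $N$. By (25), $\|X(0)\|$ is bounded independently of $N$.

*Step 3: the internal state is unbounded.* From (24),

$$
\zeta(0)=\sum_{k=1}^{2N}(-1)^{k+1}\varepsilon_k\big[(\varepsilon_k+\Lambda)^{-1}+(\varepsilon_k-2j+\Lambda)^{-1}\big]b.
$$

The second resolvents are uniformly bounded, so their contribution is bounded in $N$. For the first resolvents, note that $\lambda_l<\varepsilon_k$ exactly when $l\ge k$. Hence

$$
\sum_k\big\|\varepsilon_k(\varepsilon_k+\Lambda)^{-1}-\Pi_k\big\|\le\sup_l\|P_l\|\sum_{k,l}\min\Big\{\frac{\varepsilon_k}{\lambda_l},\frac{\lambda_l}{\varepsilon_k}\Big\}.
$$

The double sum is at most $\sum_{1\le n<n'}2^{n^2-n'^2}<\infty$. Thus $\zeta(0)$ stays within a fixed distance of $\sum_{k=1}^{2N}(-1)^{k+1}\Pi_kb$. By (22), it is unbounded in $N$. This contradicts Step 2.

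Finally, if a linear controller made (23) NI with a positive definite storage function, Theorems 2 and 3(a) would provide an absolutely stabilizing linear controller. We have just excluded this. ∎

## 7. CONCLUSION

For the normal form (1) on a separable reflexive space, the weak minimum phase condition characterizes NI equivalence by continuous state feedback. For linear plants on a separable Hilbert space, linear dynamic feedback of the form (7) additionally requires (9), and resonant controllers then suffice. The example shows that this gap matters for robust stabilization, even when the plant is linear and minimum phase.

Two questions remain open here. Theorem 2 does not characterize equivalence by static linear feedback alone, and Theorem 3 proves convergence in norm only when all outputs have relative degree two.
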